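# A Moreau Envelope Theory for Two-Layer Neural Networks of Unbounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the Moreau envelope generalization bound from linear predictors to two-layer ReLU networks. The width is unrestricted, both layers may depend on the data, and the labels are arbitrary. The inputs are Gaussian, and the sample size $n$ is any large multiple or power of the dimension $d$. The training error under any continuous nonnegative loss controls the truncated test error under its Moreau envelopes, with a local Gaussian width as the complexity term and with leading constant one. In particular, for the square loss every network $f$ satisfies the optimistic rate $\sqrt{L}\le\sqrt{\hat L}+\frac12\|f\|\sqrt{d/n}+o(1)$, where $\|f\|$ is the weight decay cost and $L$ is the truncated test loss. A companion bound on the training error shows that the local width is the right complexity. As a consequence, the maximum-margin network fits randomly flipped labels of any multi-index classifier and still approaches the Bayes error, at all polynomial sample sizes outside a bounded number of dyadic intervals. The main tool is a structure theorem: a norm ball of networks splits into $e^{o(n)}$ cells, inside each of which differences of networks are nearly Gaussian given a few linear forms.

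## 1 Introduction

A network that fits noisy labels must have a large norm. At that norm, the complexity term of a generalization bound is comparable to the noise level. A bound that loses even a constant factor therefore cannot tell a nearly optimal interpolator from a poor one.

For linear predictors on Gaussian data, bounds with the exact constant are known. Zhou et al. (2022) proved that, up to a low-dimensional error,
$$L_{\ell_\lambda}(w)\le \hat L_\ell(w)+\lambda\, C(w)^2/n,$$
where $\ell_\lambda$ is a Moreau envelope of the loss and $C(w)$ is a Gaussian width. Optimistic rates and the consistency of maximum-margin classifiers follow from this one inequality. They identified two-layer networks as a main case that their proof could not reach.

The two natural reductions to the linear case both fail. One can treat the first-layer matrix as the variable in a Gaussian comparison. But fitting $n$ real labels takes at least about $n/d$ neurons, which is more than $d$ once $n\gg d^2$. One can also view a network as a linear predictor whose features are all possible neurons. These features are not Gaussian, and the class contains single neurons and products of polynomials, for which no central limit theorem holds.

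We show that all of this non-Gaussian behavior can be described with $o(n)$ bits, although the class has enough capacity to fit $n$ labels. A union bound over the descriptions costs nothing, and what remains behaves like a linear model on a Gaussian mixture. This gives three results.

1. The Moreau envelope bound holds for two-layer networks of any width, with no assumption on the labels (Theorem 1).
2. The maximum-margin network overfits benignly when $n$ is polynomially larger than $d$, apart from boundedly many scales of $n$ (Theorem 2).
3. Networks can fit as much noise as their local Gaussian width allows (Theorem 3).

## 2 Related Work

Srebro, Sridharan and Tewari (2010) proved optimistic rates for general classes, with large constants and logarithmic factors. Sharp versions for Gaussian linear models are due to Koehler et al. (2021) and Zhou et al. (2021, 2022), using the comparison inequality of Gordon (1985). The closest result for networks is that of Zhou et al. (2023), in which all hidden units share one weight vector. That paper also shows that an input-dependent feature variance can break the Gaussian bound. The weights in our Definition 2 account for this effect. Comparison inequalities for matrix variables have appeared recently (arXiv:2612.20278, arXiv:2612.44434). We do not need them, because our comparison acts on the scalar output of the network.

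Universality theorems for empirical risk minimization require a central limit theorem for every predictor under consideration (Hu and Lu, 2023; Montanari and Saeed, 2022; see Dandi et al., 2023, for mixtures). For quadratic features with $n\asymp d^2$, Gaussian equivalence underlies the work of Bandeira and Maillard (2023) and Erba et al. (2025). Our structure theorem provides the required central limit theorem for ReLU networks, cell by cell, whenever $n/d$ is large.

Benign overfitting of network classifiers has mainly been proved when the dimension exceeds the sample size (Frei, Chatterji and Bartlett, 2022; Karhadkar et al., 2024). For maximum-margin ReLU networks, Kornowski, Yehudai and Shamir (2023) prove benign overfitting when $d\gtrsim n^2$ and tempered overfitting when $d=1$. They study intermediate dimensions by experiment. Joshi, Vardi and Srebro (2023) treat univariate regression. Recent work on interpolation under general norms includes Barzilai and Shamir (2026) and Kur and Pathak (2026).

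Several ingredients of our proofs are known:

- Maurey's sampling argument (Pisier, 1981) and its multiscale form (Carl, 1997).
- The contraction criterion for normality of Gaussian polynomials (Nualart and Peccati, 2005; Nourdin and Peccati, 2009), called eigenregularity by De and Servedio (2014).
- Conditioning until mutual information stops growing, as in Raghavendra and Tan (2012).
- Polynomial approximation of Gibbs averages, as in Montanari and Saeed (2022).
- Gordon's inequality for several groups of rows, as in Akhtiamov et al. (2024).

Our interpolation lemma follows the residual-fitting scheme of Bubeck et al. (2020), whose bound on the total weight has additional logarithmic factors.

## 3 Problem Formulation

**Data and loss.** We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)$, where $x\sim N(0,I_d)$. The conditional law of $y$ given $x$ is arbitrary. A loss is a measurable function $\ell(\hat y,y)\ge0$ that is continuous in $\hat y$. The training error is $\hat L_\ell(f)=\frac1n\sum_i\ell(f(x_i),y_i)$. Other covariance matrices are covered by whitening the inputs and measuring weights in the resulting coordinates.

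**Networks.** Let $\sigma(u)=\max(u,0)$. For a unit vector $\theta=(w,b)\in\mathbb R^{d+1}$, let $\sigma_\theta(x)=\sigma(\langle w,x\rangle+b)$. A network is a function $f=\int\sigma_\theta\,d\mu(\theta)$, where $\mu$ is a finite signed measure. Its norm $\|f\|$ is the least total variation of such a $\mu$. This is the usual weight decay cost. Prescribed values on the sample can be realized with norm $B$ exactly when they can be realized by a network of width $n+1$ whose squared parameters sum to at most $2B$ (Neyshabur, Tomioka and Srebro, 2015; Wei et al., 2019).

We write $\|f\|_q$ for the $L_q$ norm under $N(0,I_d)$ and $|\cdot|$ for the Euclidean norm. Fix any $q\ge2$, and set
$$\mathcal F(B)=\{f:\|f\|\le B\},\qquad \mathcal F(B,t)=\{f\in\mathcal F(B):\|f\|_q\le t\}.$$
The reader may take $q=2$. A larger $q$ is used only in the proof of Theorem 2.

Fitting noise requires a norm of order $\sqrt{n/d}$, so we consider $B\le R\sqrt{n/d}$ for a constant $R$. The symbol $o(1)$ refers to $d\to\infty$ and $n/d\to\infty$ with all other parameters fixed. It is uniform in the label distribution and the loss.

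## 4 Moreau Envelope Generalization Theory for Networks

**Definition 1.** For $\lambda>0$, the Moreau envelope of $\ell$ is $\ell_\lambda(\hat y,y)=\inf_u\{\ell(u,y)+\lambda(u-\hat y)^2\}$.

**Definition 2.** Let $G$ be the centered Gaussian process with $\mathbb E\,G(f)G(f')=\mathbb E f(x)f'(x)$. For a weight function $\nu(x)\ge0$, the local Gaussian width is
$$W_\nu(B,t)=\mathbb E\sup_{f\in\mathcal F(B,t)}G(\sqrt\nu\,f).$$
We write $W(B,t)$ when $\nu\equiv1$. We write $W_M^*(B,t)$ for the supremum over all $\nu$ with $\nu\le M$ and $\mathbb E\nu=1$.

**Theorem 1.** *Fix $R,A,\lambda,\epsilon>0$. There are constants $t,M,C$, depending only on these and on $q$, with the following property. Let $d\ge C$, $n\ge Cd$ and $B\le R\sqrt{n/d}$. For any label distribution and any loss, with probability at least $1-\epsilon$, every network with $\|f\|\le B$ satisfies*
$$\mathbb E\big[\ell_\lambda(f(x),y)\wedge A\big]\le\hat L_\ell(f)+\frac{\lambda\,W_M^*(B,t)^2}{n}+\epsilon.\tag{1}$$
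*If $\sqrt\ell$ is 1-Lipschitz in $\hat y$, then on the same event*
$$\mathbb E\sqrt{\mathbb E\big[\ell(f(x),y)\wedge A\mid x\big]}\le\sqrt{\hat L_\ell(f)}+\frac{W(B,t)}{\sqrt n}+\epsilon.\tag{2}$$

The theorem covers the whole ball $\mathcal F(B)$, but its complexity term involves only networks of bounded $L_q$ norm. The weight in (1) is needed by our argument because a network can devote more capacity to one region of the input space than to another. Inequality (2) removes the weight by taking the square root before averaging over $x$.

### 4.1 Gaussian Cells

The following structure theorem is the main step in the proof.

**Proposition 1.** *Fix $R,\kappa>0$. There is $t$ such that, for every $\zeta>0$, there are $k$ and $M$ for which the following holds when $d$ and $n/d$ are large and $B\le R\sqrt{n/d}$.*

*The ball $\mathcal F(B)$ splits into at most $e^{\kappa n}$ cells of $L_q$-diameter at most $t$. Each cell has a map $c:\mathbb R^d\to[M]$, depending on only $k$ orthonormal linear forms, with $c(x)$ uniformly distributed. For every finite sum $h=\sum_j\alpha_j(f_j-f_j')$ with all $f_j,f_j'$ in the cell,*
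$$\mathbb E\left|\,\mathbb E\big[e^{\mathrm ih(x)}\mid c(x)\big]-\exp\left(-\tfrac12\mathbb E[h(x)^2\mid c(x)]\right)\right|\le\zeta\,(1+\|\alpha\|_1)^2.\tag{3}$$

To see why this is possible, sample a small multiple of $n/d$ neurons from $f$. The sample can be stored in a small multiple of $n$ bits. It approximates $f$ very poorly in $L_2$. However, once a few shared directions are set aside, the Hermite tensors of the error have small operator norm under every flattening into a matrix. That condition forces a polynomial to be nearly Gaussian, and it is preserved by linear combinations. Two networks with the same sample thus have a nearly Gaussian difference.

## 5 Applications

Bounding the local width gives an explicit inequality with no restriction on the norm.

**Corollary 1.** *Fix $A,\lambda>0$. With probability $1-o(1)$, every network satisfies*
$$\mathbb E\big[\ell_\lambda(f(x),y)\wedge A\big]\le\hat L_\ell(f)+\frac{\lambda\|f\|^2d}{4n}+o(1).$$

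The linear function $\langle w,x\rangle$ has norm at most $2|w|$. For it the complexity term is at most $\lambda|w|^2d/n$, which is the isotropic Euclidean bound of Zhou et al. (2022). So passing from linear predictors to all two-layer networks loses nothing in the constant.

**Corollary 2.** *Fix $A>0$, and let $\sqrt\ell$ be 1-Lipschitz in $\hat y$. With probability $1-o(1)$, every network satisfies*
$$\sqrt{\mathbb E[\ell(f(x),y)\wedge A]}\le\sqrt{\hat L_\ell(f)}+\frac{\|f\|}{2}\sqrt{\frac dn}+o(1).$$

This covers the square loss, the squared hinge loss and the phase retrieval loss $(|\hat y|-y)^2$. For regression with $|y|\le1$ and $A=4$, it bounds the square risk of the network clipped to $[-1,1]$.

## 6 Benign Overfitting of Maximum-Margin Networks

Let $g(x)=g_0(U^\top x)$, where $g_0:\mathbb R^{k_0}\to\{\pm1\}$ is a fixed measurable function and $U$ has orthonormal columns. The label $y$ equals $g(x)$, flipped independently with probability $p\in(0,1/2)$. A maximum-margin network is any
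$$\hat f\in\arg\min\{\|f\|:\ y_if(x_i)\ge1\text{ for all }i\}.$$
These networks describe the limit of logistic regression with vanishing weight decay (Wei et al., 2019). They are also the subject of the implicit bias results of Chizat and Bach (2020). Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Theorem 2.** *Fix $g_0$, $p$, exponents $1<a_1<a_2$ and $\epsilon>0$. There is a constant $T$ such that the following holds for every $d\ge T$, and for every $n\in[d^{a_1},d^{a_2}]$ outside at most $T$ intervals of the form $[2^j,2^{j+1})$. With probability at least $1-\epsilon$, every maximum-margin network satisfies*
$$\mathbb E\big(\operatorname{clip}\hat f(x)-\mathbb E[y\mid x]\big)^2\le\epsilon.$$
*In particular, its training error is zero and its test error is at most $p+\epsilon/(1-2p)$.*

The range of $n$ contains of order $\log d$ dyadic intervals, while $T$ does not depend on $d$. The exponent $a_1$ may be arbitrarily close to one, whatever the link function $g_0$. The network recovers the noise rate as well as the decision boundary.

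The proof combines (2) with a sharp bound on $\|\hat f\|$. Theorem 3 below fits the labels approximately at the right cost, and the next lemma removes the remaining error.

**Lemma 1.** *Let $d\le n\le d^{a}$. With probability tending to one as $d\to\infty$, for every $v\in\mathbb R^n$ there is a network with $f(x_i)=v_i$ for all $i$ and*
$$\|f\|\le C_a\left(|v|/\sqrt d+(\log n)^{C_a}\|v\|_\infty\right).$$

## 7 Training Error and Local Gaussian Width

Theorem 1 limits the amount of noise that $\mathcal F(B)$ can fit. The following result is its converse.

**Theorem 3.** *Fix $R,r,\epsilon>0$ and a finite set $\mathcal Y\subset\mathbb R$. Suppose $y\in\mathcal Y$ and $\mathbb E[y^2\mid x]=1$. Let $B\le R\sqrt{n/d}$ and $\omega=W(B,r)/\sqrt n$. When $d$ and $n/d$ are large,*
$$\mathbb E\min_{f\in\mathcal F(B,2r)}\frac1n\sum_{i=1}^n|f(x_i)-\omega y_i|\le10r+\epsilon.$$

Inequality (2) uses the local width at a large constant radius, and Theorem 3 is informative at a small one. Both widths are values of one function that does not depend on $n$. With $\psi(\rho)=W(1,\rho)/\sqrt d$ and $b_n=\sqrt{n/d}$,
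$$W(Rb_n,t)/\sqrt n=R\,\psi\big(t/(Rb_n)\big).\tag{4}$$
The function $\psi$ is nondecreasing and bounded by an absolute constant. It can therefore increase appreciably on only boundedly many dyadic scales. At every other sample size, the two theorems match.

## 8 Discussion

The Moreau envelope theory survives feature learning at arbitrary width. At the norm needed to fit noise, the non-Gaussian part of a two-layer network carries too little information to overfit.

Our results have several limits. The inputs are Gaussian, the test loss is truncated, and the dependence of the constants on $\epsilon$ is poor. Theorem 2 bounds the number of exceptional scales but does not locate them. It concerns global optima and says nothing about training time.

Deeper networks need a further idea. A three-layer network can apply a nonlinearity to a function that already has full capacity, so we do not expect Proposition 1 to hold for it in this form.

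## A Organization of the Appendices

Appendix B collects the basic tools. Appendix C proves Proposition 1, and Appendix D proves Theorem 1. Appendix E proves the corollaries. Appendix F proves Theorem 3. Appendix G proves Lemma 1 and Theorem 2.

## B Preliminaries

We use Dudley's entropy bound, Sudakov's minoration, the Sudakov–Fernique inequality, Gaussian concentration, hypercontractivity, symmetrization and contraction in their standard forms (Ledoux and Talagrand, 1991). We write $P_n$ for the sample average. The width of a class $\mathcal S$ is $\mathbb E\sup_{\mathcal S}G$.

**Normal approximation.** Let $\varphi$ be a polynomial of degree at most $K$ in a standard Gaussian vector. Let $\varphi_0,\dots,\varphi_K$ be its symmetric Hermite tensors, normalized so that $\mathbb E\varphi^2=\sum_j|\varphi_j|^2$. Let $\varrho(\varphi)$ be the largest operator norm of $\varphi_j$, viewed as a matrix with $i$ row indices and $j-i$ column indices, over $1\le i<j\le K$. This is a seminorm. If $\mathbb E\varphi=0$ and $\mathbb E\varphi^2=s^2$, then
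$$\big|\mathbb Ee^{\mathrm i\varphi}-e^{-s^2/2}\big|\le C_K\,s\,\varrho(\varphi).\tag{5}$$
This is the Malliavin–Stein bound of Nourdin and Peccati (2009). Indeed, Gaussian integration by parts bounds the left side by $\mathbb E|\langle\nabla\varphi,-\nabla\mathcal L^{-1}\varphi\rangle-s^2|$, where $\mathcal L$ is the Ornstein–Uhlenbeck generator. By the product formula, this is at most a constant times the largest norm of a contraction $\varphi_j\otimes_i\varphi_{j'}$ with $1\le i\le j'\le j$ and $i<j$. Each such norm is at most $\varrho(\varphi)s$.

**Sampling.** Each $f\in\mathcal F(B)$ can be written as $B\,\mathbb E[s\sigma_\theta]$, with a random sign $s$ and a random unit vector $\theta$. We fix one such representation. We have $\|\sigma_\theta\|_q\le C_q$ and $\|\sigma_\theta-\sigma_{\theta'}\|_q\le C_q|\theta-\theta'|$. If a random function always has $L_q$ norm at most $a$, then the average of $m$ independent copies is within $C_qa/\sqrt m$ of its mean in expected $L_q$ norm.

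Let $\mathcal D_\delta$ be $B$ times the closed convex hull of the functions $\sigma_\theta-\sigma_{\theta'}$ with $|\theta-\theta'|\le\delta$. For $B\le R\sqrt{n/d}$ and $n\ge d$, Dudley's bound gives
$$\frac1{\sqrt n}\,\mathbb E\sup_{\mathcal D_\delta}G\le CR\sqrt\delta,\qquad \mathbb E\sup_{h\in\mathcal D_\delta}\big(P_n|h|-\|h\|_1\big)\le CR\sqrt\delta.\tag{6}$$
For the second bound, first apply symmetrization and contraction. Then use that the matrix $\tilde X$ with rows $(x_i,1)$ has $\mathbb E\|\tilde X\|_{\rm op}\le C\sqrt n$.

**Lemma 2.** *(i) For every $t>0$, $\mathcal F(B)$ can be covered by $\exp(C_qd(1+B^2/t^2))$ sets of $L_q$-diameter $t$.*

*(ii) Let $B\le R\sqrt{n/d}$, $n\ge d$ and $\epsilon>0$. There is a deterministic set $\mathcal N\subset\mathcal F(B)$ with $\log|\mathcal N|\le C_{R,q,\epsilon}\,n$ such that, with probability at least $1-\epsilon$, every $f\in\mathcal F(B)$ has an $f'\in\mathcal N$ with*
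$$\|f-f'\|_q+P_n|f-f'|+|G(f-f')|/\sqrt n\le\epsilon.$$

*Proof.* (i) Let $\pi_l$ round to a $2^{-l}$-net of the sphere, and expand $\sigma_\theta=\sigma_{\pi_0\theta}+\sum_{l\ge1}(\sigma_{\pi_l\theta}-\sigma_{\pi_{l-1}\theta})$. Put $m=\lceil B^2/t^2\rceil$. Approximate each level $l\le\log_2m$ with $\lceil m2^{-l}\rceil$ samples, and drop the other levels. Some outcome has error at most
$$C_qB\Big(\sum_l2^{-l/2}m^{-1/2}+m^{-1}\Big)\le C_q't.$$
The number of outcomes is at most $\exp(Cd\sum_l(l+1)\lceil m2^{-l}\rceil)\le e^{C'dm}$. Rescaling $t$ gives the claim.

(ii) With probability at least $1-\epsilon/2$, we have $\|\tilde X\|_{\rm op}\le C\sqrt n/\epsilon$ and $\sup_\theta|G(\sigma_\theta)|\le C\sqrt d/\epsilon$. On this event, sampling $m=\lceil C_{R,q,\epsilon}\,n/d\rceil$ neurons gives each $f$ an approximation $\frac Bm\sum_js_j\sigma_{\theta_j}$ with total error at most $\epsilon/2$.

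Group all networks of this form by their signs, by the roundings of their $\theta_j$ to a $\delta/2$-net, and by membership in a cover from (i) of diameter $\epsilon/8$. Let $\mathcal N$ contain one member of each group. Differences within a group lie in $\mathcal D_\delta$ and have $L_q$ norm at most $\epsilon/8$. For a small constant $\delta$, (6) and Markov's inequality bound their total error by $\epsilon/2$ with probability at least $1-\epsilon/2$. The number of groups is $e^{O(md+n)}=e^{O(n)}$. ∎

## C Proof of Proposition 1

We attach four records to each $f\in\mathcal F(B)$. A cell is a set of networks with the same records.

**First record: coarse position.** By Lemma 2(i), there is $t=t(R,\kappa,q)$ such that $e^{\kappa n/4}$ sets of $L_q$-diameter $t$ cover $\mathcal F(B)$. Record one that contains $f$. Now let $\zeta$ be given, and let $\epsilon_0\le1$ be a small constant depending on $\zeta$ and $t$.

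**Second record: the non-polynomial part.** Let $\pi$ round to a $\delta$-net $\Theta$ of the sphere, with $|\Theta|\le(3/\delta)^{d+1}$. Let $\Pi_K$ be the orthogonal projection onto polynomials of degree at most $K$. Define
$$\varphi_f=B\,\mathbb E[s\,\Pi_K\sigma_{\pi\theta}].$$
Since $|\nabla\sigma_\theta|\le1$, we have $\|(I-\Pi_K)\sigma_\theta\|_2\le K^{-1/2}$. By Dudley's bound and (6), the class $\{f-\varphi_f\}$ has width at most $CR\sqrt n\,(\sqrt\delta+K^{-1/4})$. Choose $\delta$ small and $K$ large. By Sudakov's minoration, this class is then covered by $e^{\kappa n/4}$ sets of $L_2$-diameter $\epsilon_0$. Record one that contains $f-\varphi_f$.

**Third record: shared directions and a sample of neurons.** Let $w$ be the weight vector of the rounded neuron $\pi\theta$, and let $S=\mathbb Eww^\top$. Then $\operatorname{tr}S\le1$. Removing the top $k$ eigenspaces of $S$ leaves a matrix of Frobenius norm at most $k^{-1/2}$.

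Fix a $k^{-1/2}$-net, in operator norm, of the rank-$k$ orthogonal projections. It has at most $e^{C_kd}$ elements. Record the subspace $U$ from this net that is nearest to the top eigenspace. Let $w^\perp$ be the component of $w$ orthogonal to $U$. For an independent copy $w'$,
$$\mathbb E\langle w^\perp,w'^\perp\rangle^2=\|P_{U^\perp}SP_{U^\perp}\|_F^2\le9/k.\tag{7}$$

Write $x=(\eta,x^\perp)$, where $\eta\in\mathbb R^k$ gives the coordinates in $U$. For a polynomial $\varphi$, define the seminorm
$$[\varphi]=\big(\mathbb E_\eta\,\varrho(\varphi(\eta,\cdot))^2\big)^{1/2}.$$
Let $m$ be the largest integer with $(2|\Theta|)^m\le e^{\kappa n/4}$. Then $m\ge c_{\kappa,\delta}\,n/d$, so $B^2/m$ is bounded by a constant that does not depend on $k$. Let $\tilde\varphi$ be the average of $m$ independent copies of $Bs\,\Pi_K\sigma_{\pi\theta}$. We claim that
$$\mathbb E[\varphi_f-\tilde\varphi]^4\le C_K'\,(B^2/m)^2\,(1/k+1/m).\tag{8}$$

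The function $s\,\Pi_K\sigma_{\pi\theta}$ is a polynomial in $\langle w,x\rangle$. Its $j$-th Hermite tensor in $x^\perp$ therefore has the form $a(\eta)u^{\otimes j}$, where $u=w^\perp/|w^\perp|$. For $j\ge1$, the Poincaré inequality gives $\mathbb E_\eta a^2\le|w^\perp|^2$. Hypercontractivity then gives $\mathbb E_\eta a^4\le9^K|w^\perp|^4$.

Fix $1\le i<j$. Let $Z_l=a_l\,u_l^{\otimes i}(u_l^{\otimes(j-i)})^\top$ be the flattened tensor of the $l$-th sample. For independent signs $\varepsilon_l$, expand the fourth power of the Schatten 4-norm:
$$\mathbb E_\varepsilon\Big\|\sum_l\varepsilon_lZ_l\Big\|_{S_4}^4\le\sum_la_l^4+3\sum_{l\ne l'}a_l^2a_{l'}^2\langle u_l,u_{l'}\rangle^2.$$
Here the three pairings produce the powers $2i$, $2(j-i)$ and $j$ of $\langle u_l,u_{l'}\rangle$, and each is at least two. Average over $\eta$ and then over the neurons. By Cauchy–Schwarz and (7), the result is at most $9^K(m+27m^2/k)$. Symmetrization and a sum over $i,j$ prove (8).

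Choose $k$ large, and then $n/d$ large, so that some outcome satisfies $[\varphi_f-\tilde\varphi]\le\epsilon_0/C_K$, with $C_K$ as in (5). Record that outcome.

**Fourth record: the conditional mean.** Among networks with the same first three records, the functions $\mathbb E[\varphi_f\mid\eta]$ form a set of $L_2$-diameter at most $t+1$. They lie in the space of polynomials of degree at most $K$ in $k$ variables. A constant number of sets of diameter $\epsilon_0$ cover them. Record one.

The number of cells is at most $Ce^{3\kappa n/4+C_kd}\le e^{\kappa n}$.

**Verification of (3).** Divide each coordinate of $\eta$ into equally likely intervals, and let $c(x)\in[M]$ be the resulting box. Take the division fine enough that
$$\|Q-\mathbb E[Q\mid c]\|_1\le\epsilon_0\|Q\|_1\tag{9}$$
for every polynomial $Q(\eta)$ of degree at most $2K$. This is possible because these polynomials form a finite-dimensional space.

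Let $h=\sum_j\alpha_j(f_j-f_j')$ and $a=\|\alpha\|_1$. Let $\varphi$ be $\sum_j\alpha_j(\varphi_{f_j}-\varphi_{f_j'})$ minus its conditional mean given $\eta$. The four records give
$$\|h\|_2\le ta,\qquad\|h-\varphi\|_2\le2\epsilon_0a,\qquad[\varphi]\le2\epsilon_0a/C_K.$$
Put $s^2(\eta)=\mathbb E[\varphi^2\mid\eta]$. Apply (5) conditionally on $\eta$ and use Cauchy–Schwarz:
$$\mathbb E\big|\mathbb E[e^{\mathrm i\varphi}\mid\eta]-e^{-s^2(\eta)/2}\big|\le2(t+2)\epsilon_0a^2.$$
By (9) and the bound on $\|h-\varphi\|_2$, we have $\|s^2-\mathbb E[h^2\mid c]\|_1\le C(t+2)^2\epsilon_0a^2$. Also $\|e^{\mathrm ih}-e^{\mathrm i\varphi}\|_1\le2\epsilon_0a$. After conditioning on $c$, the left side of (3) is at most $C(t+2)^2\epsilon_0(1+a)^2$. This proves (3) for small $\epsilon_0$. ∎

## D Proof of Theorem 1

### D.1 A Gaussian surrogate for each cell

Fix a cell $\mathcal C$ and a member $f_0$, and write $h_f=f-f_0$. For $c\in[M]$, let $G_c$ be independent centered Gaussian processes on $\mathcal C$ with covariances $\mathbb E[h_fh_{f'}\mid c(x)=c]$. Their variances are at most $Mt^2$.

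For a unit vector $\beta\in\mathbb R^M$, put $\nu(x)=M\beta_{c(x)}^2$. Then $\sum_c\beta_cG_c(f)$ has the same law as $G(\sqrt\nu h_f)$. The set $\frac12(\mathcal C-\mathcal C)$ has the same weighted width as $\mathcal C$, and it lies in $\mathcal F(B,t)$. Hence
$$\mathbb E\sup_{f\in\mathcal C}\sum_c\beta_cG_c(f)\le W_\nu(B,t)\le W^*_M(B,t).\tag{10}$$

The next lemma accounts for the dependence between the cell and an arbitrary discrete label.

**Lemma 3.** *Given $t,N,Q$ and $\epsilon_1>0$, there are $J$ and $\zeta>0$ with the following property. Let $\mathcal C$ have $L_2$-diameter at most $t$ and satisfy (3). Let $\tau\in[Q]$ be any random variable jointly distributed with $x$.*

*Then there is a list of at most $J$ members $f^{(j)}$ of $\mathcal C$ for which the following holds. Let $\gamma_j$ be independent standard normal variables. Put $v_j=h_{f^{(j)}}(x)+\gamma_j$ and $V_{c,j}=G_c(f^{(j)})+\gamma_j$. Write the Gaussian regression of $G_c$ on $V_c$ as*
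$$G_c(f)=\langle\alpha_c(f),V_c\rangle+\Gamma_c(f).$$
*Take copies of the processes $\Gamma_c$ that are independent of each other and of $(x,\tau,v)$, and write $c=c(x)$. For any $f_1,\dots,f_N\in\mathcal C$, the vectors*
$$\big(c,\tau,(h_{f_l}(x))_{l\le N}\big)\quad\text{and}\quad\big(c,\tau,(\langle\alpha_c(f_l),v\rangle+\Gamma_c(f_l))_{l\le N}\big)$$
*can be coupled so that, with probability at least $1-\epsilon_1$, their first two entries agree and all other entries differ by at most $\epsilon_1$.*

*Proof.* Fix a large integer $S$ and a small $\epsilon_2>0$. For an $N$-tuple in $\mathcal C$, let $v'$ consist of $S$ copies of each $h_{f_l}(x)$, each with fresh standard normal noise added.

Start from the empty list. While some tuple has conditional mutual information $I(\tau;v'\mid v,c)>\epsilon_2$, append its $v'$ to $v$. By the chain rule, this stops within $(\log Q)/\epsilon_2$ rounds. This determines $J$.

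Now fix any tuple. By Pinsker's inequality, the law of $(c,\tau,v,v')$ is within $\sqrt{\epsilon_2}$ in total variation of $P_{c,v,v'}P_{\tau\mid c,v}$.

Let $\tilde P_{c,v,v'}$ be the law obtained by replacing each $h_f(x)$ with $G_c(f)$. The noise multiplies both conditional characteristic functions by $e^{-|\alpha|^2/2}$. By (3) and Fourier inversion, the supremum distance between the two conditional densities has mean at most $C_{J,N,S}\,\zeta$. Every coordinate has second moment at most $t^2+1$ under both laws, so little mass lies outside a large ball. For small $\zeta$, the two laws are therefore within $\epsilon_2$ in total variation.

It follows that the law of $(c,\tau,v,v')$ is within $\sqrt{\epsilon_2}+2\epsilon_2$ of $P_{c,\tau,v}\tilde P_{v'\mid c,v}$. Under the latter law, the entries of $v'$ are $\langle\alpha_c(f_l),v\rangle+\Gamma_c(f_l)$ plus noise. Averaging the $S$ copies reduces the noise variance to $1/S$ under both laws. Large $S$ and small $\epsilon_2$ give the coupling. ∎

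Since $\operatorname{Cov}V_c\succeq I$, we have $|\alpha_c(f)|\le\sqrt M\,t$. The variances and increments of $\Gamma_c$ are at most those of $G_c$.

### D.2 Two comparison lemmas

**Lemma 4.** *Given $C_0,\epsilon>0$, there are $N$ and $\epsilon_1>0$ with the following property. Let $(X_a)$ and $(X'_a)$ be nonnegative processes on a set of size at most $e^{C_0n}$, with second moments at most $C_0$. Suppose that, for any $N$ indices, the two marginals can be coupled to differ by at most $\epsilon_1$ in every coordinate with probability at least $1-\epsilon_1$. Then, for $n$ independent copies of each process,*
$$\Big|\mathbb E\min_a\frac1n\sum_iX_{a,i}-\mathbb E\min_a\frac1n\sum_iX'_{a,i}\Big|\le\epsilon.$$

*Proof.* Replacing the minimum by $-\frac1{\beta n}\log\sum_a\exp(-\beta\sum_iX_{a,i})$ changes it by at most $C_0/\beta$. Exchange the copies one at a time. It suffices to compare the expectations of $-\beta^{-1}\log\langle e^{-\beta X_a}\rangle$ for the two processes. Here $\langle\cdot\rangle$ averages over a law on indices that depends only on the other copies.

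This quantity lies in $[0,\langle X_a\rangle]$, so truncating it at level $T$ changes its mean by at most $C_0/T$. After truncation it is a continuous function of $\langle e^{-\beta X_a}\rangle\in[0,1]$. Approximate that function uniformly by a polynomial, and let $N$ be its degree. The moments of $\langle e^{-\beta X_a}\rangle$ up to order $N$ depend only on $N$-dimensional marginals. They differ between the two processes by at most $(1+N\beta)\epsilon_1$. Choose $\beta$, $T$, the polynomial and $\epsilon_1$ in that order. ∎

**Lemma 5.** *Let $I_1,\dots,I_M$ partition $[n]$. Let $\Gamma_1,\dots,\Gamma_M$ be independent centered Gaussian processes on a finite set, where $\Gamma_c$ has constant variance $s_c^2$. For $i\in I_c$, let $Y_i$ be a copy of $\Gamma_c$ and let $Z_i\sim N(0,s_c^2)$, all independent. If $|\Theta(u)-\Theta(u')|\le\sum_c\beta_c|u_{I_c}-u'_{I_c}|$, then*
$$\mathbb E\max_f\Theta(Y(f))\le\mathbb E\Theta(Z)+\mathbb E\max_f\sum_c\beta_c\Gamma_c(f).$$

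*Proof.* After mollifying, assume that $\Theta$ is smooth and that its gradient on the block $I_c$ satisfies $|\nabla_c\Theta|\le\beta_c$. For $u\in[0,1]$ and $b>0$, put $Y^u(f)=\sqrt u\,Y(f)+\sqrt{1-u}\,Z$ and
$$\Phi(u)=\frac1b\,\mathbb E\log\sum_f\exp\Big(b\,\Theta(Y^u(f))+b\sqrt{1-u}\sum_c\beta_c\Gamma_c(f)\Big).$$
Let $\pi_f$ be the normalized weights in this sum, and let $\Sigma_c$ be the covariance of $\Gamma_c$. The variance of $Y_i^u(f)$ does not depend on $u$, so the terms involving $\nabla^2\Theta$ cancel in Gaussian integration by parts. What remains is
$$\Phi'(u)=\frac b2\,\mathbb E\sum_{f,f'}\pi_f\pi_{f'}\sum_c\big(s_c^2-\Sigma_c(f,f')\big)\Big(\big\langle\nabla_c\Theta(Y^u(f)),\nabla_c\Theta(Y^u(f'))\big\rangle-\beta_c^2\Big)\le0.$$
Thus $\Phi(1)\le\Phi(0)$. Let $b\to\infty$. ∎

### D.3 Completing the proof

We prove (1) and (2) separately, and then take the larger of the resulting constants.

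**Reduction to bounded Lipschitz losses.** For (2), replace $\ell$ by $\ell\wedge A$.

For (1), take a large $\lambda'$ and replace $\ell$ by $\ell'=(\ell\wedge A)_{\lambda'}$. This loss is at most $\ell$ and is $2\sqrt{A\lambda'}$-Lipschitz. If $1/\lambda''=1/\lambda-1/\lambda'$, then $\ell'_{\lambda''}=\ell_\lambda\wedge A$. Inequality (1) is trivial when its complexity term exceeds $A$. Otherwise, using $\lambda''$ in place of $\lambda$ costs at most $A(\lambda''/\lambda-1)$, which is small.

We may thus assume that $0\le\ell\le A$ and that $\ell$ has a fixed Lipschitz constant. Define, in the two cases respectively,
$$\Lambda(f)=\mathbb E\ell_\lambda(f(x),y)-\frac{\lambda W_M^*(B,t)^2}{n},\qquad \Lambda(f)=\Big(\mathbb E\sqrt{\mathbb E[\ell(f(x),y)\mid x]}-\frac{W(B,t)}{\sqrt n}\Big)_+^2.$$
It suffices to prove $\hat L_\ell(f)\ge\Lambda(f)-C_A\epsilon$ for all $f\in\mathcal F(B)$, with $\epsilon$ arbitrarily small. Both versions of $\Lambda$ are uniformly continuous in $L_1$, with a modulus that does not depend on $t$ or $M$. By Lemma 2(ii), we need only treat $f$ in a fixed set $\mathcal N$ with $\log|\mathcal N|\le C_0n$.

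**Choice of cells.** Put $\kappa=\epsilon^2/A^2$, and take $t$ from Proposition 1. Take $N$ and $\epsilon_1\le\epsilon^2$ from Lemma 4. In any cell, $\|h_f\|_2\le t$. So for a large constant $T$, the event $|h_f(x)|>T-1$ has probability much smaller than $\epsilon_1/N$.

Consider the two functions $u\mapsto\ell(f_0(x)+u,y)$ and $u\mapsto\ell_\lambda(f_0(x)+u,y)$ on $[-T,T]$. They are bounded and Lipschitz. Hence they are determined, to accuracy $\epsilon_1/10$, by a label $\tau=\tau(x,y)$ that takes a constant number $Q$ of values. Apply Lemma 3 with accuracy much smaller than $\epsilon_1$ to obtain $J$ and $\zeta$. Proposition 1 now provides $M$ and the cells. Every constant here depends only on those chosen before it.

Split each cell into a constant number of parts, on each of which every $\alpha_c(f)$ and every standard deviation $s_c(f)$ of $\Gamma_c(f)$ varies by an arbitrarily small constant. Let $\mathcal S$ be the intersection of one part with $\mathcal N$. Fix $f_1\in\mathcal S$, and set
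$$\mu=f_0(x)+\langle\alpha_{c(x)}(f_1),v\rangle,\qquad s_c=\min_{f\in\mathcal S}s_c(f),\qquad\Gamma'_c(f)=\frac{s_c}{s_c(f)}\Gamma_c(f),$$
with $\Gamma'_c=0$ if $s_c=0$. Projection onto a ball in a Hilbert space is 1-Lipschitz, so $\Gamma_c'$ has smaller increments than $G_c$. By Sudakov–Fernique, (10) holds for $\Gamma'$.

Call $\mu+\Gamma'_{c(x)}(f)$ the surrogate prediction. By Lemma 3, the true and surrogate loss processes on $\mathcal S$ satisfy the hypothesis of Lemma 4. Let $L_c$ and $L_{\lambda,c}$ be the expectations of $\ell$ and $\ell_\lambda$ at the surrogate prediction, given $c(x)=c$. They do not depend on $f\in\mathcal S$. Lemma 3 also gives, for every $f\in\mathcal S$,
$$\frac1M\sum_c\Big(\big|L_c-\mathbb E[\ell(f(x),y)\mid c]\big|+\big|L_{\lambda,c}-\mathbb E[\ell_\lambda(f(x),y)\mid c]\big|\Big)\le C_A\epsilon^2.\tag{11}$$

**The surrogate training error.** Draw $n$ surrogate examples, with predictions $\mu_i+Y_i(f)$ and training error $\tilde L(f)$. Condition on all $(c_i,\mu_i,y_i)$, and let $I_c=\{i:c_i=c\}$. Let $T_c\subset\mathbb R^{I_c}$ be the set of $u$ such that
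$$\sum_{i\in I_c}\ell(\mu_i+u_i,y_i)\ge\frac nM(L_c-\epsilon^2),\qquad\sum_{i\in I_c}\ell_\lambda(\mu_i+u_i,y_i)\ge\frac nM(L_{\lambda,c}-\epsilon^2).$$
By the law of large numbers, with probability $1-o(1)$ each $T_c$ has measure at least $1/2$ under $N(0,s_c^2I)$. Gaussian concentration then gives $\mathbb E\operatorname{dist}(Z_{I_c},T_c)=O(1)$.

Put $D_c(f)=\operatorname{dist}(Y_{I_c}(f),T_c)$. For a nonnegative unit vector $\beta$, Lemma 5 and (10) give
$$\mathbb E\max_{f\in\mathcal S}\sum_c\beta_cD_c(f)\le W_\nu(B,t)+O(1).$$
The maximum is an $O(1)$-Lipschitz function of the underlying standard Gaussian variables, so it has $O(1)$ fluctuations. Apply this to a fine net of vectors $\beta$, and to the constant vector, for which $\nu\equiv1$. With probability $1-o(1)$, every $f\in\mathcal S$ satisfies
$$|D(f)|\le W_M^*(B,t)+o(\sqrt n),\qquad\frac1{\sqrt M}\sum_cD_c(f)\le W(B,t)+o(\sqrt n).\tag{12}$$

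Compare $Y_{I_c}(f)$ with its nearest point in $T_c$. The definition of the Moreau envelope gives
$$\tilde L(f)+\frac{\lambda|D(f)|^2}{n}\ge\frac1M\sum_cL_{\lambda,c}-\epsilon^2.$$
If $\sqrt\ell$ is 1-Lipschitz, the triangle inequality in each $\mathbb R^{I_c}$, followed by Cauchy–Schwarz over $c$, gives
$$\sqrt{\tilde L(f)}+\frac1{\sqrt{nM}}\sum_cD_c(f)\ge\frac1M\sum_c\sqrt{L_c}-\epsilon.$$
Since $c$ is a function of $x$, Jensen's inequality gives $\mathbb E\sqrt{\mathbb E[\ell\mid c]}\ge\mathbb E\sqrt{\mathbb E[\ell\mid x]}$. Combining these bounds with (11) and (12), we obtain in both cases
$$\mathbb E\min_{\mathcal S}\tilde L\ge\max_{\mathcal S}\Lambda-C_A\epsilon.$$

**The true training error.** By Lemma 4, the same bound holds for $\mathbb E\min_{\mathcal S}\hat L_\ell$, with a larger $C_A$. Changing one example changes this minimum by at most $A/n$. By McDiarmid's inequality, it falls more than $\epsilon$ below its mean with probability at most $e^{-2\kappa n}$. There are $O(e^{\kappa n})$ sets $\mathcal S$, so a union bound completes the proof. ∎

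## E Proofs for Section 5

We first show that, for fixed $t,M$ and $B\le R\sqrt{n/d}$,
$$W_M^*(B,t)\le\tfrac12B\sqrt d+o(\sqrt n).\tag{13}$$
Fix $\nu$, and let $\Pi$ be the orthogonal projection onto $\sqrt\nu$ times the affine functions. This space has dimension $d+1$, so the class $\Pi(\sqrt\nu\,\mathcal F(B,t))$ has width at most $t\sqrt{M(d+1)}=o(\sqrt n)$.

Write $\tilde x=(x,1)$. Since $\sigma(u)=(u+|u|)/2$,
$$(I-\Pi)\sqrt\nu\,\sigma_\theta=\tfrac12(I-\Pi)\sqrt\nu\,|\langle\theta,\tilde x\rangle|.$$
These functions have smaller increments than $\frac12\sqrt\nu\langle\theta,\tilde x\rangle$. By Sudakov–Fernique, their width is at most
$$\tfrac12\big(\mathbb E\,\nu|\tilde x|^2\big)^{1/2}\le\tfrac12\big(d+1+\sqrt{2Md}\big)^{1/2}.$$
Including their negatives adds $O(\sqrt M)$, by Gaussian concentration. Taking the convex hull does not change the width. Multiplying by $B$ proves (13).

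*Proof of Corollary 1.* The claim is trivial when $\lambda\|f\|^2d/(4n)\ge A$. For smaller norms, apply (1) and (13) on a fine finite grid of values of $B/\sqrt{n/d}$. Then let the mesh and $\epsilon$ tend to zero slowly. ∎

*Proof of Corollary 2.* If $\sqrt\ell$ is 1-Lipschitz, then
$$\ell_\lambda\ge\min_{s\ge0}\{(\sqrt\ell-s)_+^2+\lambda s^2\}=\frac\lambda{1+\lambda}\,\ell.$$
With $\rho^2=\|f\|^2d/(4n)$, Corollary 1 gives
$$\mathbb E[\ell\wedge A]\le(1+1/\lambda)\hat L_\ell(f)+(1+\lambda)\rho^2+o(1).$$
We may assume $\hat L_\ell(f)\le A$ and $\rho^2\le A$. A finite grid of values of $\lambda$ then approximates the infimum $\big(\sqrt{\hat L_\ell(f)}+\rho\big)^2$ uniformly. ∎

## F Proof of Theorem 3

We prove the bound with $C\epsilon$ in place of $\epsilon$, for an absolute constant $C$. We may assume $\epsilon\le\min(r,1/2)$.

**A cell of nearly full width.** Take $\mathcal N$ from Lemma 2(ii). By that lemma and Gaussian concentration, $\mathcal N'=\mathcal N\cap\mathcal F(B,2r)$ has width at least $(\omega-2\epsilon)\sqrt n$.

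Choose $\kappa$ with $3r\sqrt\kappa\le\epsilon$. Choose the constants of Lemma 4, then those of Lemma 3 with $\tau=y$, and then the cells. By Gaussian concentration, the width of a union of $e^{\kappa n}$ subsets of $\mathcal N'$ exceeds the largest individual width by at most $2r\sqrt{2\kappa n}$. So some cell meets $\mathcal N'$ in a set $\mathcal S$ of width at least $(\omega-3\epsilon)\sqrt n$. Take $f_0\in\mathcal S$, so that $\|h_f\|_2\le4r$ on $\mathcal S$.

**Fitting the labels in the surrogate.** The surrogate for $h_f(x_i)$ is $\langle\alpha_{c_i}(f),v_i\rangle+\Gamma^{(i)}(f)$, where $\Gamma^{(i)}$ is an independent copy of $\Gamma_{c_i}$. Define
$$\bar\Gamma_c=\sum_{i\in I_c}y_i\Gamma^{(i)}/|y_{I_c}|,$$
using a fresh copy of $\Gamma_c$ if $y_{I_c}=0$. These processes are independent copies of the $\Gamma_c$. They are independent of all $(c_i,y_i,v_i)$ and of the residual processes $\Gamma^{(i)}-y_i\bar\Gamma_{c_i}/|y_{I_{c_i}}|$.

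Let $f^\star$ maximize $\sum_c\bar\Gamma_c(f)$ over $\mathcal S$, and put $u_c=\bar\Gamma_c(f^\star)/|y_{I_c}|$. The surrogate value of $f^\star$ at example $i$ is $u_{c_i}y_i$ plus two error terms: the regression term and the residual. By independence, each has second moment at most $16r^2$. For the regression term, we use that $v$ and $V_c$ have the same second moments given $c$. The mean absolute error is thus at most $8r$.

The assumption $\mathbb E[y^2\mid x]=1$ gives $|y_{I_c}|^2=(1+o(1))n/M$. The expected supremum of $|G_c-\Gamma_c|$ is $O(1)$, because this process has bounded rank and bounded coefficients. Gaussian concentration now shows that, with probability $1-o(1)$,
$$\frac1M\sum_cu_c\ge\omega-4\epsilon,\qquad\frac1M\sum_cu_c^2\le R^2.\tag{14}$$
The second bound uses (10), (13) and a net of unit vectors $\beta$.

Let $\mathcal U$ be a finite $\epsilon$-net, in the maximum norm, of the vectors satisfying (14). Apply Lemma 4 to the losses $|h_f(x)-u_{c(x)}y|$ and their surrogates, indexed by $\mathcal S\times\mathcal U$. Their second moments are bounded in terms of $r$ and $R$ alone, and $\log|\mathcal U|\le n$ for large $n$. So the constants of Lemma 4 could indeed be chosen before $M$. On the exceptional event, we bound the minimum by the loss of one fixed index, which contributes $o(1)$. Adding back $f_0$, which has $\|f_0\|_1\le2r$, gives
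$$\mathbb E\min_{f\in\mathcal S,\,u\in\mathcal U}P_n|f(x)-u_{c(x)}y|\le10r+C\epsilon.\tag{15}$$

**Removing the dependence on the region.** Let $L\ge R^2/\epsilon^2$ be a constant. For $d\ge Lk$, take $L$ rotated copies of the cell whose $k$-dimensional subspaces are mutually orthogonal. Their maps $c_1(x),\dots,c_L(x)$ are independent. Rotation preserves norms, widths and (3), and Lemma 3 allows any label. Hence (15) holds for every copy.

Let $(f^{(l)},u^{(l)})$ be the minimizers, and let $\bar u\ge\omega-4\epsilon$ be the average of all entries of all the $u^{(l)}$. For each fixed choice in $\mathcal U^L$, independence gives
$$\mathbb E\Big[|y|\,\Big|\frac1L\sum_lu^{(l)}_{c_l(x)}-\bar u\Big|\Big]\le\frac R{\sqrt L}\le\epsilon.$$
Since $\mathcal U^L$ has constant size, the corresponding sample averages converge uniformly. So $\frac1L\sum_lf^{(l)}\in\mathcal F(B,2r)$ fits $\bar uy$ with expected mean absolute error at most $10r+C\epsilon$. If $\bar u>\omega$, multiply this network by $\omega/\bar u$. Otherwise, replacing $\bar u$ by $\omega$ costs at most $4\epsilon P_n|y|$. ∎

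## G Benign Overfitting

### G.1 Proof of Lemma 1

We use neurons without biases. Such networks are positively homogeneous, and all $|x_i|/\sqrt d$ lie in $[1/2,2]$ with high probability. We may therefore rescale the points so that $|x_i|=\sqrt d$. Put $\rho_{ij}=\langle x_i,x_j\rangle/d$. Constants may depend on $a$.

**The good event.** With high probability, $|\rho_{ij}|\le\gamma:=C\sqrt{(\log n)/d}$ for all $i\ne j$, and
$$\sum_{i,j}z_iz_j\rho_{ij}^2\le Cd\quad\text{for all }z\in[0,1]^n\text{ with }\sum_iz_i\le d.\tag{16}$$
By convexity, it suffices to check (16) for indicators of $d$-element sets. The Schatten 4-norm of a $d\times d$ Gaussian matrix is 1-Lipschitz and has mean $O(d^{3/4})$. It exceeds $Cd^{3/4}$ with probability at most $e^{-d^{3/2}}$, which allows a union bound over the $n^d$ sets.

**A two-variable activation.** Fix an odd integer $m$ so large that $n\gamma^{m/2}\le1$ and $d^{-m/5}\le n^{-3}$. Choose distinct $\alpha_0,\dots,\alpha_m\in[0,1/2]$. Choose coefficients $e_s$ such that $\sum_se_s\alpha_s^l$ is $0$ for $l<m$ and $1$ for $l=m$. With $Z$ standard normal, define
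$$F(u,b)=\sum_se_s\,\mathbb E\,\sigma\big(\alpha_su+\sqrt{1-\alpha_s^2}\,Z+b\big).$$
Every derivative of $F$ in $b$ of positive order is bounded.

Let $\bar\sigma(b)=\mathbb E\sigma(Z+b)$. For the Hermite polynomials $\mathrm{He}_l$,
$$\mathbb E[\mathrm{He}_l(Z)F(Z,b)]=\Big(\sum_se_s\alpha_s^l\Big)\bar\sigma^{(l)}(b).$$
So $F(\cdot,b)$ and its derivatives in $b$ are orthogonal to all polynomials of degree less than $m$. Also $\bar\sigma^{(m+1)}(0)\ne0$, since $\bar\sigma''$ is the Gaussian density and $m$ is odd. Put $\phi=\mathrm{He}_m/\bar\sigma^{(m+1)}(0)$, so that $\mathbb E[\phi(Z)\,\partial_bF(Z,0)]=1$.

**One approximate fit.** Let $|v|\le\sqrt d$. Draw $w,w''\sim N(0,I_d/d)$ independently. Set $g_j=\langle w,x_j\rangle$ and $w'=\frac1d\sum_jv_j\phi(g_j)x_j$, and define
$$f_v(x)=\sum_se_s\,\mathbb E\,\sigma\big(\langle\alpha_sw+\sqrt{1-\alpha_s^2}\,w''+w',\,x\rangle\big).$$
The matrix $(\rho_{ij}^l)$ has operator norm at most $2$ when $l\ge m/2$, and at most $n$ always. Hence $\mathbb E|w'|^2\le C|v|^2/d$, and $\|f_v\|\le C$. On the sample,
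$$f_v(x_i)=\mathbb EF\big(g_i,\ v_i\phi(g_i)+\xi_i\big),\qquad\xi_i=\sum_{j\ne i}v_j\rho_{ij}\phi(g_j),$$
where $\mathbb E\xi_i^2\le C\sum_{j\ne i}v_j^2\rho_{ij}^2$.

We claim that $|\mathbb EF(g_i,\xi_i)|\le n^{-2}$. Write $\xi_i=\xi(g_i)$, where $\xi$ is a polynomial whose coefficients are independent of $g_i$. For $1\le l\le m$,
$$\xi^{(l)}(g_i)=\sum_{j\ne i}v_j\rho_{ij}^{l+1}\phi^{(l)}(g_j).$$
Its $L_2$ norm is at most $C\gamma^{l+1}\sqrt d$ if $l\le m/2$. Otherwise there is an extra factor $\sqrt n\le\gamma^{-l/2}$. In both cases it is at most $Cd^{-l/5}$. By equivalence of norms on polynomials of degree $m$ and by hypercontractivity, $\xi^{(l)}(0)$ is $O(d^{-l/5})$ in every fixed $L_p$ norm.

Expand $s\mapsto F(g_i,\xi(s))$ at $s=0$ to order $m-1$, and evaluate at $s=g_i$. The Taylor polynomial has mean zero, by the orthogonality above. Each term of the remainder contains a product of derivatives of $\xi$ whose orders sum to $m$. Its mean is therefore $O(d^{-m/5})$, which proves the claim.

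Since $\partial_bF$ and $\partial_b^2F$ are bounded, it follows that
$$|f_v(x_i)-v_i|\le C|v_i|\min\Big\{1,\ \Big(\sum_jv_j^2\rho_{ij}^2\Big)^{1/2}\Big\}+n^{-2}.\tag{17}$$

**Iteration.** Let $\delta$ be a small constant, and put $\|v\|_*=\max(\|v\|_\infty,\gamma|v|)$. If $\|v\|_*=\delta$, then (17) shows that the residual has norm $\|\cdot\|_*$ at most $\delta/2$. Rescaling and summing a geometric series, we can fit every $v$ exactly with norm at most $C\|v\|_*$.

Now suppose $|v|\ge\sqrt d\,\|v\|_\infty$, and rescale so that $|v|=\delta\sqrt d$. Apply (16) with $z_i=v_i^2/\delta^2$. Then (17) shows that the residual has Euclidean norm at most $|v|/2$ and maximum norm at most $C\|v\|_\infty$. In the original scale, this step costs $C|v|/\sqrt d$.

Repeat the step $\lceil\log_2\log n\rceil$ times, stopping early if its hypothesis fails. The total cost is $O(|v|/\sqrt d)$. The final residual $v'$ satisfies
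$$\|v'\|_*\le C|v|/\sqrt d+(\log n)^C\|v\|_\infty,$$
and we fit it exactly as above. ∎

### G.2 Proof of Theorem 2

Choose $q\ge3$ with $2/q<(1-1/a_1)/2$, so that $n^{2/q}(\log n)^C=o(b_n)$. Put $f^*=\mathbb E[y\mid x]=(1-2p)g$ and $\varsigma^2=4p(1-p)$. For the squared hinge loss $\ell(\hat y,y)=(1-y\hat y)_+^2$, a direct calculation gives
$$\mathbb E[\ell(f(x),y)\wedge4\mid x]=\varsigma^2+\big(\operatorname{clip}f(x)-f^*(x)\big)^2.\tag{18}$$
By Lemma 1, $\|\hat f\|\le R_0b_n$ with high probability, for a constant $R_0$. Let $\delta>0$ be small. In this proof, $C$ does not depend on $\delta$.

**Good sample sizes.** Take $t$ from Theorem 1 with $R=2R_0+1$, $A=4$ and accuracy $\delta$. Choose a constant
$$T_1\ge\max\{1/\delta,\ t/R_0,\ t\sup\psi/\varsigma\}.$$
Call $n$ good if
$$\omega:=\psi(T_1/b_n)\le\psi\big(1/(T_1b_n)\big)+\delta.$$
For each $j$, take the union of the intervals $[1/(T_1b_n),\,T_1/b_n]$ over $n\in[2^j,2^{j+1})$. Each point lies in $O(\log T_1)$ of these unions. Since $\psi$ is monotone and bounded, only $O(\delta^{-1}\log T_1)$ dyadic intervals contain an $n$ that is not good.

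Fix a good $n$. Apply (2) to $\hat f$ with $B=R_0b_n$, and use (4) and (18). This gives $\varsigma\le R_0\omega+\delta$. Thus $\varsigma/(2R_0)\le\omega\le C$.

**The norm of the maximum-margin network.** The label $y'=(y-f^*(x))/\varsigma$ takes at most four values and has $\mathbb E[y'^2\mid x]=1$. Let $f_1$ minimize $\sum_i|f(x_i)-\omega y_i'|$ over $\mathcal F(b_n,2\delta)$. Since $n$ is good, $W(b_n,\delta)/\sqrt n$ lies in $[\omega-\delta,\omega]$. Theorem 3 therefore gives
$$\mathbb E\,P_n|f_1(x)-\omega y'|\le C\delta.$$

Let $f_{-i}$ be a minimizer of the same objective with example $i$ left out. The two optimality conditions imply
$$|f_1(x_i)-\omega y_i'|\le|f_{-i}(x_i)-\omega y_i'|.$$
The right side has a bounded $q$-th moment, because $f_{-i}$ is independent of $x_i$ and $\|f_{-i}\|_q\le2\delta$.

Finite ReLU networks are dense in $L_q(N(0,I_{k_0}))$. So there is a network $f^\sharp$ with $\|f^\sharp-f^*\|_q\le\delta$ whose norm does not depend on $d$. The residuals
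$$v_i=y_i-f^\sharp(x_i)-\varsigma f_1(x_i)/\omega$$
satisfy $\mathbb E\frac1n\sum_i|v_i|\le C\delta$ and $\mathbb E|v_i|^q\le C$. By Cauchy–Schwarz, $\mathbb E|v|^2\le C\sqrt\delta\,n$.

With probability at least $1-C\delta^{1/4}-o(1)$, we thus have $|v|\le\delta^{1/8}\sqrt n$ and $\|v\|_\infty\le n^{2/q}$. Fit $v$ by Lemma 1, and add the result to $f^\sharp+\varsigma f_1/\omega$. The sum interpolates the labels, so
$$\|\hat f\|\le R_1b_n,\qquad R_1=\varsigma/\omega+C\delta^{1/8}\le2R_0+1.$$

**Consistency.** Apply (2) again, now with $B=R_1b_n$. We have $\hat L_\ell(\hat f)=0$ and $t/R_1\le T_1$. By (4) and (18),
$$\mathbb E\sqrt{\varsigma^2+\big(\operatorname{clip}\hat f(x)-f^*(x)\big)^2}\le R_1\omega+\delta\le\varsigma+C\delta^{1/8}.$$
For $|u|\le2$, we have $\sqrt{\varsigma^2+u^2}-\varsigma\ge u^2/4$. Hence $\mathbb E(\operatorname{clip}\hat f-f^*)^2\le C\delta^{1/8}$, and a small enough $\delta$ proves the first claim.

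Wherever $g\hat f\le0$, the squared difference is at least $(1-2p)^2$ and the conditional excess error is at most $1-2p$. This gives the bound on the test error. ∎
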